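# Fixed precision estimation from biased runs: the optimal expected cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Monte Carlo run of length $n$ often comes with a known bound $B/n$ on its mean-square error and with no separate bound on its bias. The median of independent runs then attains precision $\varepsilon$ at confidence level $1-\alpha$ at a cost of about $19.34\,B\varepsilon^{-2}\ln\alpha^{-1}$. We determine how far this constant can be reduced. Consider all procedures which see only the outputs of independent runs, and which choose the length of each new run and the moment of stopping adaptively. Their least worst-case expected cost is asymptotic to $C_*B\varepsilon^{-2}\ln\alpha^{-1}$ as $\varepsilon,\alpha\to0$, where $C_*\approx3.968$ is defined by an explicit maximization. This holds for the relative error of a positive parameter and for the absolute error in any separable Hilbert space. An asymptotically optimal procedure uses runs of a single length, stops according to their sample variance, and returns a convex M-estimator. No procedure with a deterministic budget attains the constant $C_*$.

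*Keywords:* Median trick; mean-square error; bias; sequential estimation; lower bound; Markov chain Monte Carlo

2020 Mathematics Subject Classification: Primary 65C05; 62L12. Secondary 62C20; 68W20

## 1. Introduction

We study the cost of turning a bound on the mean-square error (MSE) into a confidence statement. Let $\theta>0$ be a quantity computed by simulation. An estimator $\hat\theta$ is required to satisfy

$$\mathrm P(|\hat\theta-\theta|\le\varepsilon\theta)\ge1-\alpha. \tag{1.1}$$

All that is known about the output $X$ of a run of length $n$ is that

$$\mathrm E\Big(\frac{X-\theta}{\theta}\Big)^2\le\frac Bn(1+r(n)), \tag{1.2}$$

where $B>0$ and $r\ge0$ are given and $r(n)\to0$. Bounds of this form are typical of Markov chain Monte Carlo (MCMC), where the outputs are biased; see [10] and [14].

The usual solution, which goes back to [9], is the median of independent runs. Niemiro and Pokarowski [14, Proposition 2.1] optimized the length and the number of the runs. They obtained (1.1) from (1.2) at a total cost asymptotic to

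$$C\,B\varepsilon^{-2}\ln\alpha^{-1},\qquad\varepsilon,\alpha\to0, \tag{1.3}$$

with $C\approx19.34$. For *unbiased* outputs, Huber lowered the constant to $6.96$ in [7] and, building on the work of Catoni [2], to the optimal value $2$ in [8]. Van Parys and Zwart [15] found the exact error exponent for a fixed number of unbiased observations. We know of no earlier determination of the least expected cost under (1.2) alone.

We show that, for procedures which see only the outputs of independent runs, the least worst-case expected cost has the form (1.3) with

$$C=C_*\approx3.968.$$

Thus the constant of [14] can be divided by almost five, and no further. The possibility of bias almost doubles the cost. It also makes sequential stopping useful. For unbiased outputs, stopping does not lower the constant $2$, as Hoeffding's bound [6] shows for normal observations. For biased outputs, a deterministic budget requires $C\ge2\mathrm e\approx5.437$.

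Section 2 defines $C_*$ and proves that $3.59<C_*<3.99$. The more precise value quoted above comes from numerical maximization, and no proof depends on it.

Section 3 introduces the estimator which replaces the median. Its key property is a deterministic inequality involving the sample variance; see Proposition 3.1.

Section 4 contains nonasymptotic upper and lower bounds on the expected cost, Theorems 4.1 and 4.2. They concern the absolute error in a Hilbert space and do not depend on the dimension.

In Section 5 we return to the relative error and prove the result announced above as Theorem 5.1. We then discuss deterministic budgets and products of MCMC averages. One convexity computation is deferred to Appendix A.

## 2. The constant

For $b>0$ and $y\ge0$, define $F(y)=F_b(y)$ and $\psi(y)=\psi_b(y)$ by the two equations

$$\ln\frac{b+(1\pm y)^2}{1+b}=-F(y)\pm\psi(y). \tag{2.1}$$

Explicitly,

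$$F(y)=\ln(1+b)-\tfrac12\ln[(1-b-y^2)^2+4b],\qquad\psi(y)=\tfrac12\ln\frac{b+(1+y)^2}{b+(1-y)^2}.$$

Put

$$K(b)=\sup_{y>0}\frac{F_b(y)}{y^2},\qquad g(a,b)=a\Big[\ln\frac{1+b}{a+b}-aK(b)\Big],$$

and let

$$\frac1{C_*}=c_*=\sup\{g(a,b):0<a\le\tfrac13,\ 0<b\le\tfrac1{13}\}. \tag{2.2}$$

**Proposition 2.1.** *The supremum in (2.2) is attained at a point $(a_*,b_*)$ with $a_*>\frac1{10}$. Moreover, $3.59<C_*<3.99$.*

Numerically, $a_*\approx0.218$, $b_*\approx0.029$, $K(b_*)\approx1.24$, and $c_*\approx0.25204$.

The following variables will be used here, in Lemma 3.1, and in Appendix A:

$$\beta=\frac b{1+b},\quad v=\frac y{\sqrt{1+b}},\quad s=v^2,\quad u=1-s,\quad\Delta=u^2+4\beta s.$$

The fraction in (2.1) equals $1+s\pm2v\sqrt{1-\beta}$. Writing $\chi=\psi/(2\sqrt{1-\beta})$, we obtain

$$F=-\tfrac12\ln\Delta,\quad\psi=\operatorname{artanh}\frac{2v\sqrt{1-\beta}}{1+s},\quad\frac{\mathrm dF}{\mathrm ds}=\frac{u-2\beta}\Delta,\quad\frac{\mathrm d\chi}{\mathrm dv}=\frac u\Delta. \tag{2.3}$$

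In particular, $\psi(y)$ increases for $0\le y\le1$. We also record the identities

$$\Delta=(u-2\beta)^2+4\beta(1-\beta),\qquad\Delta-u=s(4\beta-u). \tag{2.4}$$

Two lemmas precede the proof of the proposition. Both are needed again for the lower bound.

**Lemma 2.1.** *If $0<b\le\frac1{13}$ then the supremum defining $K(b)$ is attained at a point $y_b$ for which $s_b=y_b^2/(1+b)$ satisfies $\frac13\le s_b<1-4\beta$. In particular, $\frac13<y_b^2<1$.*

*Proof.* By (2.3) and (2.4), $\mathrm dF/\mathrm ds$ increases with $s$ as long as $u-2\beta>2\sqrt{\beta(1-\beta)}$. This condition holds for $s\le\frac13$, because $\beta\le\frac1{14}$ and $\frac{11}{21}>\frac{\sqrt{13}}7$. Hence $F/s$ increases on $(0,\frac13]$, starting from the limit $1-2\beta$.

Since $F/s$ is negative for large $s$, it attains its maximum at some $s_b\ge\frac13$. At that point, $\mathrm dF/\mathrm ds=F/s>1-2\beta>\frac12$. On the other hand, $u\le4\beta$ implies that $2(u-2\beta)\le u\le\Delta$, so that $\mathrm dF/\mathrm ds\le\frac12$. Therefore $s_b<1-4\beta$. ∎

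For $0<a<1$ and $b>0$, let

$$V(a,b)=a\Big[\ln\frac{1+b}{a+b}-F_b(\sqrt a)\Big]=\frac a2\ln\Big[1+\frac{1-2a+2b}{(a+b)^2}\Big].$$

**Lemma 2.2.** *If $a\ge\frac13$ or $b\ge\frac1{13}$ then $V(a,b)<\frac14$. In all cases, $V(a,b)<1/3.59$.*

*Proof.* The derivative $\partial V/\partial b$ has the sign of $3a-1-b$. For $a\ge\frac13$, it follows that

$$V(a,b)\le-\frac a2\ln\Big(1-\frac1{4a}\Big)\le\frac{\ln4}6<\frac14,$$

because the middle expression decreases with $a$.

Now let $a<\frac13$, so that $V$ decreases with $b$. Put $z=13a<\frac{13}3$. Then $V(a,\frac1{13})=a\ln Y$, where $Y^2=(z^2-24z+196)/(z+1)^2$. We have

$$78(z+1)^2-z^2(z^2-24z+196)=z(z-3)^2(18-z)+(78-6z-z^2)>0.$$

Thus $(aY)^2<\frac6{13}$. Since $\ln Y\le Y/\mathrm e$ and $\mathrm e^2>\frac{96}{13}$, we get $V(a,\frac1{13})<\frac14$.

Finally, for $a<\frac13$, letting $b\downarrow0$ and using the concavity of the logarithm gives

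$$V(a,b)\le a\ln\frac{1-a}a\le\frac{1-a}{3.59}+a(\ln3.59-1)<\frac1{3.59}.\qquad∎$$

*Proof of Proposition 2.1.* Take $b=0.03$ and consider the function

$$w\mapsto\tfrac54w-F(\sqrt w)=\tfrac54w-\ln1.03+\tfrac12\ln[(0.97-w)^2+0.12],\qquad w\ge0.$$

It vanishes at $0$, increases up to $w=0.37$, decreases up to $w=0.77$, and increases afterwards. Its value at $0.77$ is $0.9625-\ln2.575>0$. Hence $K(0.03)\le\frac54$, and

$$c_*\ge g(0.22,0.03)\ge0.22(\ln4.12-0.275)>0.2509. \tag{2.5}$$

This gives $C_*<3.99$.

By Lemma 2.1, $K$ is continuous on $(0,\frac1{13}]$. Also, $K(b)\ge F_b(1)\to\infty$ as $b\to0$, and $g(a,b)\le a\ln a^{-1}-a^2K(b)$. On the part of the rectangle in (2.2) where $g\ge\frac14$, we therefore have $a>\frac1{10}$, and $b$ is bounded away from $0$. This part is compact, so the supremum is attained. Since $g\le V$, Lemma 2.2 gives $C_*>3.59$. ∎

## 3. A replacement for the median

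Let $\mathcal H\ne\{0\}$ be a separable real Hilbert space, and fix $b>0$. Write $t\wedge1=\min(t,1)$. Given $x_1,\dots,x_m\in\mathcal H$, consider the function

$$c\mapsto\sum_{i=1}^m\int_0^{\|x_i-c\|}\psi_b(t\wedge1)\,\mathrm dt,\qquad c\in\mathcal H.$$

It is convex and differentiable, and it attains its minimum in the convex hull of the $x_i$. We denote the minimizer of least norm by $\operatorname{cen}_b(x_1,\dots,x_m)$. On the real line it can be computed by bisection. The ordinary average of the $x_i$ is denoted by $\bar x$.

**Proposition 3.1.** *Let $0<b\le\frac1{13}$. If $\|\operatorname{cen}_b(x_1,\dots,x_m)-\theta\|\ge1$ then*

$$\sum_{i=1}^m\ln\frac{b+\|x_i-\theta\|^2}{1+b}\ge-K(b)\sum_{i=1}^m\|x_i-\bar x\|^2.$$

Score functions built from logarithms of quadratics were introduced by Catoni [2], and van Parys and Zwart [15] derived them from convex duality. Aggregation by minimizing a sum of distances was studied by Minsker [12]. The new point here is that the right-hand side involves the sample variance with exactly the constant $K(b)$. The definition of $K(b)$ would only give the larger sum of squared distances from $\operatorname{cen}_b$. The next lemma recovers the difference.

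**Lemma 3.1.** *Let $0<b\le\frac1{13}$ and $\kappa=y_b/\psi(y_b)$. For every $t\ge0$,*

$$F(t\wedge1)\le K(b)\big[t^2-(t-\kappa\psi(t\wedge1))^2\big].$$

*Proof.* For $t\ge1$, the left-hand side is constant and the right-hand side increases. So let $t=y\le1$, and regard $F$ and $\chi$ as functions of $v\in[0,1)$. Put

$$v_b=\sqrt{s_b},\qquad\nu=\frac{v_b}{\chi(v_b)},\qquad K'=(1+b)K(b)=\max_{s>0}\frac Fs.$$

The claim is that

$$H(v):=2\nu v\chi-\nu^2\chi^2-\frac F{K'}\ge0.$$

By (2.3) and (2.4), $\mathrm d\chi/\mathrm dv\ge1$ for $s\le1-4\beta$. Lemma 2.1 therefore shows that $0<\nu\le1$. At $v_b$ we have $\nu\chi=v_b$, $F=K's_b$, and $\mathrm dF/\mathrm ds=K'$. Consequently,

$$H(0)=H(v_b)=H'(v_b)=0.$$

Let $q=\chi/v$. Differentiation gives

$$J(s):=\frac{\Delta H'(v)}{2v}=\nu\big[(1-\nu)\,q\Delta+\nu\,q(\Delta-u)\big]+\nu u-\frac{u-2\beta}{K'}.$$

The last two terms are affine in $s$. By Lemma A.1, both $q\Delta$ and $q(\Delta-u)$ are strictly convex functions of $s\in(0,1)$. Hence $J$ is strictly convex.

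The function $J$ vanishes at $s_b$ and, by Rolle's theorem applied to $H$, at some $s_0\in(0,s_b)$. It is thus positive on $(0,s_0)$, negative on $(s_0,s_b)$, and positive on $(s_b,1)$. So $H$ increases from $0$, decreases back to $0$ at $v_b$, and then increases. ∎

*Proof of Proposition 3.1.* Write $c=\operatorname{cen}_b(x_1,\dots,x_m)$ and $d=\|c-\theta\|\ge1$. Let $t_i=\|x_i-c\|$, $\tau_i=t_i\wedge1$, and $\omega_i=(x_i-c)/t_i$, with $\omega_i=0$ if $t_i=0$. The gradient vanishes at $c$, that is,

$$\sum_i\psi(\tau_i)\omega_i=0. \tag{3.1}$$

With $z_i=\langle\omega_i,c-\theta\rangle/d\in[-1,1]$, we have $\|x_i-\theta\|^2=t_i^2+d^2+2t_idz_i$. We claim that

$$\ln\frac{b+t_i^2+d^2+2t_idz}{1+b}\ge-F(\tau_i)+z\psi(\tau_i),\qquad-1\le z\le1.$$

For $z=\pm1$ this follows from (2.1), because $(d\pm t_i)^2\ge(1\pm\tau_i)^2$. For intermediate $z$ it follows by concavity. Put $z=z_i$ and sum over $i$. By (3.1),

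$$\sum_i\ln\frac{b+\|x_i-\theta\|^2}{1+b}\ge-\sum_iF(\tau_i). \tag{3.2}$$

Up to this point, any $b>0$ is allowed.

By (3.1) again, the vectors $w_i=(t_i-\kappa\psi(\tau_i))\omega_i$ have average $\bar x-c$. Thus $\sum\|w_i\|^2\ge m\|\bar x-c\|^2$, and Lemma 3.1 yields

$$\sum_iF(\tau_i)\le K(b)\Big[\sum_i\|x_i-c\|^2-m\|\bar x-c\|^2\Big]=K(b)\sum_i\|x_i-\bar x\|^2.\qquad∎$$

## 4. Expected cost of fixed absolute precision

Fix $B>0$. A *sampler* with target $\theta\in\mathcal H$ is a sequence $(Q_n)_{n\ge1}$ of probability measures on $\mathcal H$ such that

$$\int\|x-\theta\|^2\,Q_n(\mathrm dx)\le\frac Bn. \tag{4.1}$$

A *run* of length $n$ costs $n$ and returns a fresh draw from $Q_n$.

A *procedure* knows $B$, $\varepsilon$, and $\alpha$. It chooses lengths $n_1,n_2,\dots$ one at a time, using earlier outputs and possibly auxiliary randomization. It stops after an almost surely finite number $M$ of runs and returns $\hat\theta$. Its cost is $n_1+\dots+n_M$. We call the procedure *valid* if $\mathrm P(\|\hat\theta-\theta\|\le\varepsilon)\ge1-\alpha$ for every $\theta$ and every sampler with target $\theta$.

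### 4.1. Upper bound

**Algorithm 4.1.** (*Stopping by the sample variance.*)

> **Inputs:** $B$, $\varepsilon$, and $\alpha$.
>
> set $a=a_*$, $b=b_*$, $K=K(b)$, $A=\ln[(1+b)/(a+b)]$, and $n=\lceil B/(a\varepsilon^2)\rceil$
>
> **for** $m=1,2,\dots$ **do**
>
> &emsp;obtain $X_m$ from a run of length $n$, and let $\bar X_m=(X_1+\dots+X_m)/m$
>
> &emsp;**if** $mA-K\varepsilon^{-2}\sum_{i=1}^m\|X_i-\bar X_m\|^2\ge\ln\alpha^{-1}$ **then** set $M=m$ and leave the loop
>
> **end for**
>
> **Output:** $\hat\theta=\varepsilon\operatorname{cen}_b(X_1/\varepsilon,\dots,X_M/\varepsilon)$.

**Theorem 4.1.** *Let $\varepsilon>0$ and $0<\alpha<1$. Algorithm 4.1 is valid, and for every sampler its expected cost is at most*

$$C_*\Big(\frac B{\varepsilon^2}+1\Big)(\ln\alpha^{-1}+3).$$

*Both conclusions require (4.1) only for the length $n$ used by the algorithm.*

Stopping rules driven by the sample variance go back at least to Chow and Robbins [3]. Nonasymptotic sequential rules for means of bounded variables were given in [4], [5], and [13], and supermartingale versions of Catoni's method in [16]. Those results concern the mean of the observations, which need not equal $\theta$ here.

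*Proof.* By rescaling, assume that $\varepsilon=1$. Then $\mathrm E\|X_i-\theta\|^2\le a$. Put $L=\ln\alpha^{-1}$ and

$$S_m=\sum_{i=1}^m(A-K\|X_i-\theta\|^2).$$

Since $\sum\|X_i-\bar X_m\|^2\le\sum\|X_i-\theta\|^2$, we have $M\le M'$, where $M'$ is the first $m$ with $S_m\ge L$. The increments of $S_m$ are at most $A$, and their mean is at least $A-Ka=c_*/a$. Applying Wald's identity to $\min(M',j)$ and letting $j\to\infty$, we obtain

$$\mathrm EM\le aC_*(L+A).$$

The bound on the cost follows from $an\le B+1$ and $A\le\ln a^{-1}<\ln10<3$.

To prove validity, consider the nonnegative supermartingale

$$W_m=\prod_{i=1}^m\frac{b+\|X_i-\theta\|^2}{a+b},\qquad W_0=1.$$

If $\|\hat\theta-\theta\|>1$ then Proposition 3.1 and the stopping rule give

$$\ln W_M\ge MA-K\sum_{i=1}^M\|X_i-\bar X_M\|^2\ge L.$$

By optional stopping, $\mathrm EW_M\le1$. Markov's inequality now gives $\mathrm P(W_M\ge1/\alpha)\le\alpha$. ∎

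The same proof applies with the explicit parameters $a=0.22$, $b=0.03$, and $K=1.25$. By (2.5), it then gives the theorem with $3.99$ in place of $C_*$.

### 4.2. Lower bound

**Theorem 4.2.** *Let $\varepsilon>0$, $0<\alpha<\frac12$, and $L'=\ln(2\alpha)^{-1}$. If a valid procedure has expected cost at most $N$ for every sampler, then*

$$N\ge C_*\frac B{\varepsilon^2}\big(L'-5\sqrt{L'}\big).$$

Following Hoeffding [6], we bound the cost under a third distribution placed between two hypotheses. The work lies in constructing the three distributions for every run length. We use the Lagrange dual of a Kullback–Leibler projection under a moment constraint, a device familiar from bandit problems [1].

**Lemma 4.1.** *Let $c>c_*$ and $t>0$. There are finitely supported probability measures $R$ and $P$ on $[-1,1]$ such that $R$ is symmetric, $R\ll P$, and*

$$\int y^2\,\mathrm dR\le\frac1t,\qquad\int(1-y)^2\,\mathrm dP\le\frac1t,\qquad\int\ell\,\mathrm dR\le ct,\qquad\int\ell^2\,\mathrm dR\le5t,$$

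*where $\ell(y)=\ln[R(\{y\})/P(\{y\})]$.*

*Proof.* For $t\le1$, take $R=P=\delta_0$. Now let $a=1/t<1$. Denote by $\mathcal R$ the set of symmetric, finitely supported probability measures on $[-1,1]$ with second moment at most $a$. For $0\le\lambda\le1$, put

$$h_\lambda(y)=1-\lambda+\frac{\lambda(1-y)^2}a.$$

*Step 1.* We show that for each $\lambda$ there is an $R\in\mathcal R$ such that $h_\lambda>0$ on the support of $R$ and

$$a\int\ln h_\lambda\,\mathrm dR\le c_*. \tag{4.2}$$

We use the measures

$$R_x=\Big(1-\frac a{x^2}\Big)\delta_0+\frac a{2x^2}(\delta_x+\delta_{-x}),\qquad\sqrt a\le x<1.$$

For $\lambda=0$, the integral vanishes. For $\lambda=1$, it tends to $-\infty$ as $x\uparrow1$. For $0<\lambda<1$, put $b=a(1-\lambda)/\lambda$. Then $h_\lambda(y)=(b+(1-y)^2)/(a+b)$, and (2.1) gives

$$a\int\ln h_\lambda\,\mathrm dR_x=a\Big[\ln\frac{1+b}{a+b}-a\frac{F_b(x)}{x^2}\Big].$$

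If $a\le\frac13$ and $b\le\frac1{13}$ then Lemma 2.1 allows the choice $x=y_b$, for which this expression equals $g(a,b)\le c_*$. Otherwise take $x=\sqrt a$. The expression then equals $V(a,b)$, and $V(a,b)<\frac14<c_*$ by Lemma 2.2 and (2.5).

*Step 2.* Let $\mathcal C$ be the convex set of pairs $(R,P)$ in which $R\in\mathcal R$ and $P$ is a finitely supported finite measure on $[-1,1]$ with $P\ge aR/4$. Consider minimizing the convex function $I(R,P)=\int\ell\,\mathrm dR$ on $\mathcal C$ subject to

$$G_1(P):=\int\mathrm dP-1\le0,\qquad G_2(P):=\frac1a\int(1-y)^2\,\mathrm dP-1\le0.$$

Let $I_0$ be the constrained infimum. It is nonnegative by Jensen's inequality. Both constraints are strict at $(\delta_0,a\delta_0/2)$. The Lagrange multiplier theorem for convex problems [11, Section 8.3] therefore provides $\mu_1,\mu_2\ge0$ such that

$$I_0=\inf_{\mathcal C}\,(I+\mu_1G_1+\mu_2G_2).$$

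Put $\lambda=\mu_2/(\mu_1+\mu_2)$, or $\lambda=0$ if both multipliers vanish. Then

$$\mu_1G_1+\mu_2G_2=(\mu_1+\mu_2)\Big(\int h_\lambda\,\mathrm dP-1\Big).$$

Choose $R$ as in Step 1 and let $\mathrm dP=\mathrm dR/h_\lambda$. This pair belongs to $\mathcal C$, because $h_\lambda\le4/a$, and it makes the last display vanish. By (4.2), $I_0\le c_*t$.

*Step 3.* Take a pair which satisfies both constraints and has $I(R,P)\le ct$. Add mass at the point $1$ to make $P$ a probability measure. This does not change $G_2$ and does not increase $I$. Finally, $\mathrm e^\ell\le4t$ and $\int\mathrm e^{-\ell}\,\mathrm dR\le1$. Since $\ell^2\le\mathrm e^\ell+\mathrm e^{-\ell}$, we obtain $\int\ell^2\,\mathrm dR\le4t+1\le5t$. ∎

*Proof of Theorem 4.2.* By restricting the samplers to a line and projecting $\hat\theta$ onto it, we may assume that $\mathcal H=\mathbb R$. Fix $c>c_*$ and $\varepsilon'>\varepsilon$. For each $n$, let $R_n$, $P_n$, and $\ell_n$ be given by Lemma 4.1 with $t=t(n)=n\varepsilon'^2/B$. Define three samplers as follows.

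- Under $\mathrm P_0$, a run of length $n$ returns $\varepsilon'Y$ with $Y\sim R_n$. The target is $0$.
- Under $\mathrm P_\pm$, it returns $\pm\varepsilon'Y$ with $Y\sim P_n$. The target is $\pm\varepsilon'$.

All three satisfy (4.1). Put $T=N\varepsilon'^2/B$, so that $\mathrm E_0\sum_{i\le M}t(n_i)\le T$. Note also that $\mathrm E_0M\le N$.

By the symmetry of $R_n$, the log-likelihood ratios of $\mathrm P_0$ with respect to $\mathrm P_\pm$ at the moment of stopping are

$$\Lambda_\pm=\sum_{i=1}^M\ell_{n_i}(\pm X_i/\varepsilon').$$

The event $\{\hat\theta\le0\}$ is an error under $\mathrm P_+$, and its complement is an error under $\mathrm P_-$. A change of measure and Jensen's inequality give

$$2\alpha\ge\mathrm E_0[\mathrm e^{-\Lambda_+};\hat\theta\le0]+\mathrm E_0[\mathrm e^{-\Lambda_-};\hat\theta>0]\ge\exp\{-\mathrm E_0\max(\Lambda_+,\Lambda_-)\}. \tag{4.3}$$

Given the past, the $i$th summand of $\Lambda_\pm$ has mean at most $c\,t(n_i)$ and second moment at most $5t(n_i)$ under $\mathrm P_0$. The sums are therefore absolutely integrable, and $\mathrm E_0\Lambda_\pm\le cT$.

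By symmetry, the summands of $(\Lambda_+-\Lambda_-)/2$ are martingale differences. Their conditional second moments are at most $5t(n_i)$. Hence $\mathrm E_0|\Lambda_+-\Lambda_-|/2\le\sqrt{5T}$. Since

$$\max(\Lambda_+,\Lambda_-)=\tfrac12(\Lambda_++\Lambda_-)+\tfrac12|\Lambda_+-\Lambda_-|,$$

it follows from (4.3) that $L'\le cT+\sqrt{5T}$.

Let $c\downarrow c_*$ and $\varepsilon'\downarrow\varepsilon$, so that now $T=N\varepsilon^2/B$. If $T\ge C_*L'$, there is nothing more to prove. Otherwise $\sqrt{5T}\le5\sqrt{L'}$, and so $T\ge C_*(L'-5\sqrt{L'})$. ∎

The proof uses the bound on the cost only under $\mathrm P_0$, where all the runs are unbiased. A procedure which is valid in the presence of bias must therefore pay the constant $C_*$ even in the worst case over unbiased samplers.

## 5. Fixed relative precision

Fix $B>0$ and a function $r\ge0$ with $r(n)\to0$. Procedures are defined as in Section 4. Samplers are now real-valued, have a target $\theta>0$, and satisfy (1.2). Let $N(\varepsilon,\alpha)$ be the infimum of the worst-case expected cost over the procedures which satisfy (1.1) for all such samplers.

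**Theorem 5.1.** *As $\varepsilon\to0$ and $\alpha\to0$, at any relative rate,*

$$N(\varepsilon,\alpha)\sim C_*\frac B{\varepsilon^2}\ln\alpha^{-1}.$$

We will use the following bound from [14, (2.6)]. Suppose that $m$ is odd and that each of $m$ independent variables misses an interval with probability at most $p<\frac12$. Then

$$\mathrm P(\text{their median misses the interval})\le\tfrac12[4p(1-p)]^{m/2}. \tag{5.1}$$

*Proof of Theorem 5.1. Lower bound.* Let $\varepsilon<\varepsilon'<1$. Construct the three samplers in the proof of Theorem 4.2 with $B(1-\varepsilon')^2$ in place of $B$, and add $1$ to all outputs and targets. Each target is at least $1-\varepsilon'$, so (1.2) holds. Moreover,

$$(1-\varepsilon')(1+\varepsilon)<1-\varepsilon^2<(1+\varepsilon')(1-\varepsilon).$$

Thus (4.3) holds with $\{\hat\theta\le1-\varepsilon^2\}$ in place of $\{\hat\theta\le0\}$. The rest of that proof gives

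$$N(\varepsilon,\alpha)\ge C_*(1-\varepsilon)^2B\varepsilon^{-2}\big(L'-5\sqrt{L'}\big).$$

*Upper bound.* Fix $0<\eta<\frac12$. By Chebyshev's inequality and (5.1), a median of runs gives a pilot estimate $\tilde\theta$ with $\mathrm P(|\tilde\theta-\theta|>\eta\theta)\le\alpha/3$. Its cost is $O(\ln\alpha^{-1})$, with a constant independent of $\varepsilon$. If $\tilde\theta\le0$, return $0$. Otherwise apply Algorithm 4.1 to new runs, with the inputs

$$\tilde B=\frac{B(1+\eta)\tilde\theta^2}{(1-\eta)^2},\qquad\tilde\varepsilon=\frac{\varepsilon\tilde\theta}{1+\eta},\qquad\tilde\alpha=\frac\alpha3.$$

Let $m_0$ be the least odd integer exceeding $17\ln(3/\alpha)$. If the algorithm has not stopped after $m_0$ runs, return the median of these runs instead.

The run length $n$ does not depend on $\tilde\theta$, and $r(n)\le\eta$ for small $\varepsilon$. If the pilot estimate is accurate then $\tilde\varepsilon\le\varepsilon\theta$, and (4.1) holds at this $n$ with $\tilde B$ in place of $B$. Theorem 4.1 then applies conditionally on $\tilde\theta$.

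Whatever the pilot estimate, each run misses $[(1-\varepsilon)\theta,(1+\varepsilon)\theta]$ with probability at most $a_*\le\frac13$. By (5.1), the median of $m_0$ runs misses this interval with probability at most $\alpha/3$. Adding the three error probabilities proves (1.1).

The expected cost is at most

$$O(\ln\alpha^{-1})+C_*\Big(\frac{(1+\eta)^3}{(1-\eta)^2}\frac B{\varepsilon^2}+1\Big)\Big(\ln\frac3\alpha+3\Big)+\frac\alpha3m_0n.$$

The first and last terms are $o(\varepsilon^{-2}\ln\alpha^{-1})$. Since $\eta$ is arbitrary, the theorem follows. ∎

### 5.1. Comparison with deterministic budgets

The median trick has a cost which is known in advance. We now check that no procedure with this property attains $C_*$. The argument is a two-point Hellinger calculation of the kind made for unbiased observations in [15].

**Proposition 5.1.** *In the setting of Section 4, let $0<\alpha<\frac12$. If the cost of a valid procedure never exceeds $N$, then*

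$$N\ge2\mathrm e\,\frac B{\varepsilon^2}\big(L'-\sqrt{2\mathrm eL'}\big).$$

*Conversely, there is a valid procedure with cost $\lceil\mathrm eB\varepsilon^{-2}\rceil\lceil2\ln\alpha^{-1}\rceil$.*

*Proof.* Take $\mathcal H=\mathbb R$, $\varepsilon'>\varepsilon$, $t=n\varepsilon'^2/B$, and $T=N\varepsilon'^2/B$, as before. Define $x\in[0,1)$ by $1-x^2=\min(1,1/t)$. Under $\mathrm P_\pm$, let a run of length $n$ return $\varepsilon'x\xi$, where $\xi$ is a random sign with mean $\pm x$. Its MSE about $\pm\varepsilon'$ is $\varepsilon'^2(1-x^2)\le B/n$.

Let $\mathrm P_0$ make all the signs fair. The likelihood ratios of $\mathrm P_\pm$ with respect to $\mathrm P_0$ are

$$\prod_i(1\pm x_i\xi_i)=\mathrm e^{\pm S}\prod_i\sqrt{1-x_i^2},\qquad S=\sum_i\xi_i\operatorname{artanh}x_i.$$

We have $\sqrt{1-x^2}\ge\mathrm e^{-t/(2\mathrm e)}$ and $(\operatorname{artanh}x)^2\le x^2/(1-x^2)\le t$. Hence $\mathrm E_0S^2\le T$, and

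$$2\alpha\ge\mathrm e^{-T/(2\mathrm e)}\,\mathrm E_0\mathrm e^{-|S|}\ge\exp\Big\{-\frac T{2\mathrm e}-\sqrt T\Big\}.$$

The lower bound follows as in the proof of Theorem 4.2.

For the converse, rescale so that $\varepsilon=1$, and put $a=b=1/\mathrm e$. Apply $\operatorname{cen}_b$ to $m=\lceil2\ln\alpha^{-1}\rceil$ runs of length $\lceil\mathrm eB\rceil$. Since $F\le\ln[(1+b)/(2\sqrt b)]$, inequality (3.2) shows that an error implies $W_m\ge\mathrm e^{m/2}\ge1/\alpha$. Markov's inequality completes the proof. ∎

The shift used in the proof of Theorem 5.1 carries this lower bound over to the relative error, with an additional factor $(1-\varepsilon)^2$.

### 5.2. An example

**Example 5.1.** (*Products of MCMC averages.*) Niemiro and Pokarowski [14, Section 5] estimate a product $\theta=\mu_1\cdots\mu_k$ of stationary means of finite Markov chains. They assume that the averaged functions satisfy $0\le f_j/\mu_j\le B_\bullet$, and that the second singular value of each chain is at most $1-1/\varrho_\bullet$. One run multiplies $k$ averages of length $n$, each taken after a burn-in which does not depend on $n$. Inequality (5.1) of their paper shows that such a run satisfies (1.2) with $B=2\varrho_\bullet B_\bullet k$.

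With the median, the total number of transitions is asymptotically about $38.7\,\varrho_\bullet B_\bullet k^2\varepsilon^{-2}\ln\alpha^{-1}$. Under the same assumptions, the procedure of Theorem 5.1 attains (1.1) with an expected number of transitions at most

$$(2C_*+o(1))\,\varrho_\bullet B_\bullet k^2\varepsilon^{-2}\ln\alpha^{-1},\qquad2C_*<7.98,$$

as $\varepsilon,\alpha\to0$ with the other parameters fixed. The burn-in is negligible here, because only $O(\ln\alpha^{-1})$ runs are made.

We do not claim that $2C_*$ is optimal in this example. Our lower bounds concern procedures which rely only on the MSE bound and on the outputs of completed runs. A smaller constant would have to come from something more, such as a separate bound on the bias or access to the trajectories.

## Appendix A. Proof of the convexity lemma

We use the variables of Section 2 and $q=\chi/v$. Primes denote derivatives with respect to $s$.

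**Lemma A.1.** *If $0<\beta\le\frac1{14}$ then $(q\Delta)''>0$ and $(q(\Delta-u))''>0$ for $0<s<1$.*

*Proof.* Put $\rho=u/\Delta$. By (2.3),

$$q'=\frac{\rho-q}{2s},\qquad q''=\frac{\rho'}{2s}-\frac{3(\rho-q)}{4s^2},\qquad\rho'=\frac{u^2-4\beta}{\Delta^2}.$$

For any polynomial $D=s^2+d_1s+d_0$, it follows that

$$4s^2(qD)''=q(3s^2-d_1s+3d_0)+\rho(5s^2+d_1s-3d_0)+2s\rho'D. \tag{A.1}$$

*The function $q\Delta$.* Here $d_1=4\beta-2$ and $d_0=1$, and (A.1) becomes

$$4s^2(q\Delta)''=q\,[3s^2+(2-4\beta)s+3]-\frac{(1+s)[3s^2-(6-4\beta)s+3]}\Delta.$$

Put $Z=4(1-\beta)s/(1+s)^2\in(0,1)$ and $\gamma=(1+\beta)/(1-\beta)>1$. The two square brackets equal $(1+s)^2(3-\gamma Z)$ and $(1+s)^2(3-(\gamma+2)Z)$, respectively. Also, $\Delta=(1+s)^2(1-Z)$. By (2.3),

$$(1+s)(1-Z)q=(1-Z)\frac{\operatorname{artanh}\sqrt Z}{\sqrt Z}=1-\sum_{j\ge1}p_jZ^j,\qquad p_j=\frac1{2j-1}-\frac1{2j+1}.$$

Therefore,

$$\begin{aligned}\frac{1-Z}{1+s}\,4s^2(q\Delta)''&=(3-\gamma Z)\Big(1-\sum_{j\ge1}p_jZ^j\Big)-3+(\gamma+2)Z\\&=\sum_{j\ge2}(\gamma p_{j-1}-3p_j)Z^j\\&>\sum_{j\ge2}(p_{j-1}-3p_j)Z^j.\end{aligned}$$

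Since $p_{j-1}/p_j=(2j+1)/(2j-3)$, the coefficient $p_{j-1}-3p_j$ is positive for $j=2$ and negative for $j\ge3$. The last series is thus at least $Z^2\sum_{j\ge2}(p_{j-1}-3p_j)=Z^2(1-3\cdot\frac13)=0$.

*The function $q(\Delta-u)$.* Put $w=1-4\beta\ge\frac57$. By (2.4), $\Delta-u=s(s-w)$, and (A.1) gives

$$4s\,(q(\Delta-u))''=q(3s+w)+\rho(5s-w)+2s(s-w)\rho'. \tag{A.2}$$

For $s\le w$ we have $\rho\ge1$, and hence $q\ge1$.

Suppose first that $s\le w$. Since $0\le w-s\le u$ and $\rho'\le1/\Delta$, the last term in (A.2) is at least $-2s\rho$. Next, $0\le\rho\le1/u$ and $w-3s\le wu$ imply that $\rho(3s-w)\ge-w$. The right-hand side of (A.2) is therefore at least $3s>0$.

Suppose now that $s>w$. We have $s-w\le\Delta$, because $\Delta-(s-w)=u(u+w)$. We also have $s\rho'\ge-4\beta s/\Delta^2\ge-1/\Delta$. The last term in (A.2) is thus at least $-2$, and the middle term is nonnegative. Finally, $v>\sqrt w$ and $\chi(v)\ge\chi(\sqrt w)\ge\sqrt w$, so

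$$q(3s+w)=\chi(v)\Big(3v+\frac wv\Big)\ge4w>2.$$

The right-hand side of (A.2) is again positive. ∎
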